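# Why RBMLE Needs Its Augmentation: Inconsistency, Bursts and a Duality Gap in Adaptive Control of Linear Quadratic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mete, Singh and Kumar [1] added an Upper Confidence Bound (UCB) constraint to the Reward-Biased Maximum Likelihood Estimate (RBMLE) in order to prove a regret bound, and found it idle in simulations. We ask whether the constraint changes what the controller eventually does, and show that it does. Let the bias weight be $\alpha_0\sqrt t$, with any $\alpha_0>0$. For almost every plant, in every dimension, the unaugmented estimate almost surely fails to converge to the true parameter, and its gain fails to converge to the optimal gain. For scalar plants with $|A^\star|\ge2$, it applies destabilizing gains infinitely often and drives the state to height $t^{1/4}$, even under bounded noise. The augmented estimate is consistent, and keeps the state bounded when the noise is bounded. Under an explicit condition we also show that, infinitely often, the model chosen by UCB is not a reward-biased estimate for any weight.

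## 1 Introduction

A plant $x_{t+1}=A^\star x_t+B^\star u_t+w_{t+1}$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, is to be controlled at stage cost $x_t^\top Qx_t+u_t^\top Ru_t$. The parameter $\theta^\star=[A^\star,B^\star]$ is unknown. Let $J(\theta)$ be the optimal average cost of a model $\theta$, and $V_t(\theta)$ its squared fitting error.

RBMLE [2, 3] acts on the model that minimizes $V_t+\alpha(t)J$. The UCB algorithm OFULQ [4] minimizes $J$ over a confidence ball. In [1] the first problem is read as a penalty form of the second, and the two are combined in the Augmented RBMLE (ARBMLE), which minimizes $V_t+\alpha(t)J$ over the ball. The ball is included there for the sake of the proof, and the experiments suggest that it does not alter the estimate. We study whether this remains so over an infinite horizon.

### 1.1 The Contributions

1. RBMLE is almost surely inconsistent for almost every plant (Theorem 3.1).
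2. The constraint restores consistency, and to do so it must overrule the bias infinitely often (Theorem 3.2).
3. Without the constraint the state can burst repeatedly, with growth exponent exactly $1/4$ (Theorem 3.3).
4. The penalty problem and the constrained problem are not equivalent on the data that OFULQ itself generates (Theorem 3.4).

### 1.2 Previous Works

Kumar and Becker [2] proved convergence of RBMLE in the Cesàro sense for Markov chains. Average-cost optimality for LQ systems is due to Campi and Kumar [3]; see also [5]. Such statements leave room for rare excursions, as do the $\tilde O(\sqrt T)$ regret bounds for optimistic controllers [1, 4, 10, 11]. To our knowledge it has not been determined whether excursions occur when the parameter ranges over a continuum. The question is of current interest, since reward biasing is now used in deep reinforcement learning [15].

Consistency is known for controllers that inject randomness [7, 9]. The models that mimic the optimal closed loop were studied in [6, 7], and the derivative of the gain along them underlies the lower bound of [8]. It is observed in [7] that sublinear regret identifies the plant when $A^\star$ is invertible. Theorem 3.1 shows that the model in use can nevertheless fail to converge.

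Abeille and Lazaric [10] prove strong duality for a relaxation of the UCB problem, whereas Theorem 3.4 concerns the problem itself. Bursting after a loss of excitation goes back to Anderson [12]. Ho [13] shows that biased model selection raises the worst-case peak in a scalar adversarial problem. Our bursts need no adversary.

### 1.3 Why the Estimate Cannot Settle

Here is an informal account for one input. Let $K^\star$ be the optimal gain. The models

$$\theta(\Delta)=\theta^\star+\Delta[-K^\star,I],\qquad \Delta\in\mathbb R^{n\times m},$$

behave like the plant under $K^\star$. Each promises a saving $h(\Delta)=J(\theta^\star)-J(\theta(\Delta))\ge0$. On these models the RBMLE criterion is roughly $\Lambda|\Delta|^2-\alpha h(\Delta)$, where $\Lambda$ is the excitation collected so far.

The truth stops being a local minimum when $\Lambda/\alpha$ falls below $\mu=\limsup_{\Delta\to0}h(\Delta)/|\Delta|^2$. It stops being a global minimum at $\kappa=\sup_\Delta h(\Delta)/|\Delta|^2$. A cubic term in $h$ makes $\kappa>\mu$. So when excitation runs short, a distant model wins before gentle exploration can begin. The confidence ball removes that model.

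The difficulty in the proof is that estimation noise also moves the gain, and supplies excitation of the same order as $\alpha$. We must show that this supply fails from time to time.

## 2 Problem Formulation

Write $\theta=[A,B]$ and $z_t=(x_t^\top,u_t^\top)^\top$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|D\|_Z^2=\operatorname{tr}(DZD^\top)$. The state $x_0$ is fixed, and $\mathcal F_t$ is the history up to time $t$.

**Assumption 1.** $Q,R\succ0$ and $A^\star\ne0$. The parameter $\theta^\star$ is interior to a known compact set $\mathcal S$ of stabilizable pairs.

**Assumption 2.** The $w_t$ are i.i.d., with mean zero, covariance $I$ and $\sigma$-sub-Gaussian coordinates.

### 2.1 Quantities Attached to a Known System

Let $P(\theta)$ be the Riccati solution, $K(\theta)$ the optimal gain, $L(\theta)=A+BK(\theta)$, and $\Sigma(\theta)$ the stationary state covariance of that closed loop. Then $J(\theta)=\operatorname{tr}P(\theta)$. We write $P,L,\Sigma,K^\star,J^\star$ for the values at $\theta^\star$. For the analysis we choose input coordinates in which $R+B^{\star\top}PB^\star=I$.

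The next assumption is made throughout [1, 4]. We use it only where stated. It is automatic when $n=1$.

**Assumption 3.** $\sup_{\theta\in\mathcal S}\|L(\theta)\|<1$.

Let $\mu$ be the largest eigenvalue of $M=PL\Sigma L^\top P$, and $e$ a corresponding unit eigenvector. Put

$$f=L^\top Pe,\qquad \gamma_j=f^\top L^j\Sigma f,\qquad \chi=\sum_{j\ge0}\gamma_j\,(L^jB^\star)^\top Pe .$$

Call the plant *nondegenerate* if $A^\star$ is invertible and $e$ can be chosen so that $\chi\neq0$.

**Proposition 2.1.** Lebesgue-almost every stabilizable plant is nondegenerate. So is every plant with $A^\star$ invertible and $\operatorname{rank}B^\star=n$.

*Proof.* Appendix A.

Let $\mathcal D=\{\Delta:\theta(\Delta)\in\operatorname{int}\mathcal S\}$. For unit vectors $v\in\mathbb R^m$ define

$$\kappa(v)=\sup\{h(dv^\top)/|d|^2:\ d\ne0,\ dv^\top\in\mathcal D\},\qquad \kappa=\min_{|v|=1}\kappa(v).$$

The minimum exists because $\kappa(\cdot)$ is lower semicontinuous.

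### 2.2 The Confidence Ball

Fix $Z_0\succ0$; in [1] it is $\lambda I$. Let

$$Z_t=Z_0+\sum_{s<t}z_sz_s^\top,\qquad V_t(\theta)=\|\theta\|_{Z_0}^2+\sum_{s<t}|x_{s+1}-\theta z_s|^2 .$$

If $\hat\theta_t$ minimizes $V_t$ over all matrices, then $V_t(\theta)=V_t(\hat\theta_t)+\|\theta-\hat\theta_t\|_{Z_t}^2$. For $c_0\ge\|\theta^\star\|_{Z_0}$ and $\delta\in(0,1)$, set

$$\mathcal C_t=\{\theta:\|\theta-\hat\theta_t\|^2_{Z_t}\le\beta_t\},\qquad \beta_t=\Big(n\sigma\sqrt{\log\tfrac{\det Z_t}{\delta^2\det Z_0}}+c_0\Big)^2 .$$

By [4, Theorem 1], the event $\mathcal E(\delta)=\{\theta^\star\in\mathcal C_t\text{ for all }t\}$ has probability at least $1-\delta$.

## 3 The Algorithms and Their Long-Run Behavior

Fix $\rho>1$; in [1], $\rho=2$. Episodes begin at $t_0=0$ and at

$$t_{k+1}=\min\{t:\det Z_t>\rho\det Z_{t_k}\}.$$

An *episodic rule* selects an $\mathcal F_{t_k}$-measurable $\theta_k\in\mathcal S$, and applies $u_t=K_kx_t$ with $K_k=K(\theta_k)$ during episode $k$. We abbreviate $Z_{t_k}$ to $Z_k$, and likewise for other quantities. The three rules of interest are:

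| Rule | $\theta_k$ minimizes | over |
|---|---|---|
| RBMLE | $V_k+\alpha_kJ$ | $\mathcal S$ |
| ARBMLE | $V_k+\alpha_kJ$ | $\mathcal S\cap\mathcal C_k$ |
| OFULQ | $J$ | $\mathcal S\cap\mathcal C_k$ |

Here $\alpha_k=\alpha_0\sqrt{t_k}$, with $\alpha_0>0$ arbitrary. This is the horizon-free form of the weight $\alpha_0\sqrt T$ in [1], and is the growth rate used in [14]. Statements about RBMLE hold almost surely. Statements about ARBMLE and OFULQ hold almost surely on $\mathcal E(\delta)$, where their feasible sets are nonempty.

**Theorem 3.1.** If the plant is nondegenerate, then under RBMLE, $\theta_k\not\to\theta^\star$ and $K_k\not\to K^\star$.

*Proof.* Appendix B.

**Theorem 3.2.** Let Assumption 3 hold.

(a) Under all three rules, $\hat\theta_t\to\theta^\star$ and the diameter of $\mathcal C_t$ tends to zero.

(b) Under ARBMLE and OFULQ, $\theta_k\to\theta^\star$ and $|x_t|=O(1+\max_{s\le t}|w_s|)$.

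(c) Let the plant be nondegenerate. Under RBMLE, $\theta_k\notin\mathcal C_k$ infinitely often. Under ARBMLE, infinitely often no minimizer of $V_k+\alpha_kJ$ over $\mathcal S$ lies in $\mathcal C_k$.

*Proof.* Appendix C.

**Theorem 3.3.** Let Assumption 3 hold, and run RBMLE.

(a) Every limit point of $(\theta_k)$ has the form $\theta(\Delta)$, and $|x_t|=O(t^{1/4+\epsilon})$ for each $\epsilon>0$.

(b) If $m=1$ and the plant is nondegenerate, then $\limsup\|\theta_k-\theta^\star\|\ge r_0$. The constant $r_0>0$ depends only on $\theta^\star,Q,R,\mathcal S$.

(c) Let $n=m=1$, $|A^\star|\ge2$ and $[L,0]\in\operatorname{int}\mathcal S$. Then, for all $Q,R>0$,

$$\limsup_{k\to\infty}|A^\star+B^\star K_k|>1,\qquad \limsup_{t\to\infty}t^{-1/4}|x_t|>0 .$$

*Proof.* Appendix D.

By (b), neither a smaller $\alpha_0$ nor a smaller $\rho$ makes the excursions vanish.

**Theorem 3.4.** Let Assumption 3 hold, let $\rho<(\kappa/\mu)^{2n}$, and run OFULQ. For infinitely many $k$, there is no $\alpha\ge0$ for which $\theta_k$ minimizes $V_k+\alpha J$ over $\mathcal S$.

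The condition holds for every nondegenerate single-input plant when $\rho$ is near $1$. It holds with $\rho=2$ when $n=m=1$, $|A^\star|\ge2^{1/4}$ and $[L,0]\in\operatorname{int}\mathcal S$.

*Proof.* Appendix E.

## 4 Examples

The unstable Laplacian, large transient and chained integrator systems of [1] have $B^\star=I$ and invertible $A^\star$. Theorem 3.1 therefore applies to all three.

For a scalar example take $x_{t+1}=2x_t+u_t+w_{t+1}$, with $w_t=\pm1$ and $Q=R=1$. Then $L\approx0.38$. The model $[L,0]$ says that the plant is stable by itself and that the actuator is disconnected. If this model is interior to $\mathcal S$, the state is almost surely unbounded under RBMLE. Under ARBMLE it is bounded with probability at least $1-\delta$.

**Remark.** There is no conflict with the simulations in [1]. They use the weight $0.01\sqrt{500}\approx0.22$ after 50 steps of unit-variance probing, so one expects $\Lambda/\alpha$ to be large throughout their horizon.

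## 5 Concluding Remarks

The confidence constraint decides whether the reward-biased estimate converges, and it can decide whether bounded noise gives a bounded state. The order of the regret need not reveal this, since a burst of height $t^{1/4}$ costs only about $\sqrt t$.

Three questions remain. We have not treated updates at every step. We have proved that the excursions are destabilizing only for scalar plants. We do not know whether the restriction on $\rho$ in Theorem 3.4 is needed.

## References

[1] A. Mete, R. Singh, P. R. Kumar. Augmented RBMLE-UCB approach for adaptive control of linear quadratic systems. NeurIPS, 2022.

[2] P. R. Kumar, A. Becker. A new family of optimal adaptive controllers for Markov chains. IEEE Trans. Automat. Control 27, 1982.

[3] M. C. Campi, P. R. Kumar. Adaptive linear quadratic Gaussian control: the cost-biased approach revisited. SIAM J. Control Optim. 36, 1998.

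[4] Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.

[5] S. Bittanti, M. C. Campi. Adaptive control of linear time invariant systems: the "bet on the best" principle. Commun. Inf. Syst. 6, 2006.

[6] J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. Systems Control Lett. 8, 1986.

[7] M. K. S. Faradonbeh, A. Tewari, G. Michailidis. On adaptive linear-quadratic regulators. Automatica 117, 2020.

[8] M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

[9] F. Wang, L. Janson. Exact asymptotics for linear quadratic adaptive control. JMLR 22, 2021.

[10] M. Abeille, A. Lazaric. Efficient optimistic exploration in linear-quadratic regulators via Lagrangian relaxation. ICML, 2020.

[11] M. Bartos, B. D. Lee, L. Treven, A. Krause, F. Dörfler, M. N. Zeilinger. Optimistic online LQR via intrinsic rewards. arXiv:2603.28938.

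[12] B. D. O. Anderson. Adaptive systems, lack of persistency of excitation and bursting phenomena. Automatica 21, 1985.

[13] D. Ho. Consistent model chasing is minimax optimal. arXiv:2608.13651.

[14] Y.-H. Hung, P.-C. Hsieh, X. Liu, P. R. Kumar. Reward-biased maximum likelihood estimation for linear stochastic bandits. AAAI, 2021.

[15] A. Mete, S. A. Sheikh, T.-H. Lin, D. Kalathil, P. R. Kumar. Optimistic world models. arXiv:2602.10044.

[16] P. Hall, C. C. Heyde. Martingale Limit Theory and Its Application. Academic Press, 1980.

## Appendix A. Preliminaries

The constants $c,C>0$ and the terms $o(\cdot),O(\cdot)$ may depend on the sample path. Since $\bigcup_\delta\mathcal E(\delta)$ has probability one, we always work on some $\mathcal E(\delta)$. There are infinitely many episodes, because $|w_{t+1}|\le|x_{t+1}|+C|x_t|$ forces $\sum|x_t|^2=\infty$.

Let $X_t$ be the upper left $n\times n$ block of $Z_t$, let $\bar K_tX_t$ be the lower left block, and let $\Lambda_t$ be the Schur complement of $X_t$. Then $\Lambda_t$ is nondecreasing, $\det Z_t=\det X_t\det\Lambda_t$, and

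$$\big\|[D_1,0]+D_2[-\bar K_t,I]\big\|_{Z_t}^2=\|D_1\|_{X_t}^2+\|D_2\|_{\Lambda_t}^2. \tag{1}$$

In particular,

$$G_t:=\|[-K^\star,I]\|^2_{Z_t}=G_0+\sum_{s<t}|u_s-K^\star x_s|^2=\operatorname{tr}\Lambda_t+\|\bar K_t-K^\star\|_{X_t}^2. \tag{2}$$

For episode $k$ put $\tau_k=t_{k+1}-t_k$, $H_k=[I,K_k^\top]^\top$ and $Y_k=K_k-\bar K_k$. With sums over the episode, put $W_k=\sum x_tx_t^\top$ and $N_k=\sum w_{t+1}x_t^\top$. Write $\tilde\theta_k=\hat\theta_k-\theta^\star=[\tilde A_k,\tilde B_k]$ and $q_k=\|\tilde\theta_k\|_{Z_k}\le\sqrt{\beta_k}$.

We have $Z_{k+1}=Z_k+H_kW_kH_k^\top$ and $\tilde\theta_{k+1}Z_{k+1}=\tilde\theta_kZ_k+N_kH_k^\top$. Block inversion gives

$$H_k^\top Z_k^{-1}=[X_k^{-1},0]+Y_k^\top\Lambda_k^{-1}[-\bar K_k,I]. \tag{3}$$

With $Y_k'=K_k-\bar K_{k+1}$ and $\Xi_k=N_k-\tilde\theta_kH_kW_k$, it also gives

$$Y_k'=Y_kX_kX_{k+1}^{-1},\qquad \Lambda_{k+1}-\Lambda_k=Y_k'W_kY_k^\top,\qquad \tilde B_{k+1}-\tilde B_k=\Xi_kY_k'^\top\Lambda_{k+1}^{-1}. \tag{4}$$

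**Lemma A.1.** We have $\nabla J(\theta)=2P(\theta)L(\theta)\Sigma(\theta)[I,K(\theta)^\top]$, and for $|v|=1$,

$$K(\theta(\Delta))=K^\star-\Delta^\top PL+O(\|\Delta\|^2), \tag{5}$$

$$h(\Delta)=\operatorname{tr}(\Delta^\top M\Delta)+O(\|\Delta\|^3),\qquad h(sev^\top)\ge\mu s^2-2s^3\chi^\top v-O(s^4). \tag{6}$$

Hence $\kappa(v)\ge\mu>0$, and $\kappa(v)>\mu$ if $\chi^\top v\ne0$.

*Proof.* By the implicit function theorem, $P(\cdot)$ and $K(\cdot)$ are real analytic on the stabilizable pairs. At each such pair,

$$RK+B^\top PL=0,\qquad P=Q+K^\top RK+L^\top PL .$$

Differentiating the second equation and using the first gives $dP=L^\top dP\,L+D^\top PL+L^\top PD$, where $D=dA+dB\,K$. This yields the gradient. Along $\theta(\Delta)$ we have $D=0$ at $\Delta=0$, so $dP=0$, and differentiating the first equation gives (5). The first equation also gives $L=(I+B^\star R^{-1}B^{\star\top}P)^{-1}A^\star$. So $L$ has the rank of $A^\star$, and $\mu>0$.

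Suppose the gain $K^\star+Y$ stabilizes $\theta(\Delta)$, with stationary covariance $\Sigma'$. Its average cost is

$$J^\star+\operatorname{tr}\big[(2Y^\top\Delta^\top PL+Y^\top\Psi Y)\Sigma'\big],\qquad\Psi=R+(B^\star+\Delta)^\top P(B^\star+\Delta).$$

Inserting (5) gives the first part of (6). For the second take $\Delta=sev^\top$ and $Y=-svf^\top$. The saving is $s^2(2-v^\top\Psi v)f^\top\Sigma'f$, where

$$v^\top\Psi v=1+2s\,e^\top PB^\star v+O(s^2),\qquad f^\top\Sigma'f=\gamma_0-2s\sum_{j\ge1}\gamma_je^\top PL^jB^\star v+O(s^2).$$

Multiply, and use $\gamma_0=\mu$. ∎

**Lemma A.2.** For any episodic rule, on $\{G_t=o(t)\}$,

$$X_t/t\to\Sigma,\quad\bar K_t\to K^\star,\quad\beta_t\asymp\log t,\quad k=O(\log t_k),\quad t_{k+1}\le(\rho^{1/n}+o(1))t_k,$$

and $\lambda_{\min}(Z_t)\asymp\lambda_{\min}(\Lambda_t)$. If $\theta_k'=[A_k',B_k']\in\mathcal S$ and $\|\theta_k'-\theta^\star\|_{Z_k}^2=o(t_k)$, then $\theta_k'=\theta(B_k'-B^\star)+o(1)$.

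This event contains $\{K_k\to K^\star\}$, on which also $|x_t|=O(1+\max_{s\le t}|w_s|)=O(\sqrt{\log t})$.

*Proof.* We have $x_{t+1}=Lx_t+B^\star(u_t-K^\star x_t)+w_{t+1}$. So the state differs from the optimally controlled state by a sequence of energy $o(t)$, and $X_t/t\to\Sigma$. By (2), $\bar K_t\to K^\star$ and $\Lambda_t=o(t)$. Thus $\log\det Z_t\asymp\log t$, which gives the claims on $\beta_t$ and $k$. The bound on $t_{k+1}$ follows from $\det X_{t_{k+1}-1}\le\rho\det X_{t_k}$. The next two claims follow from (1). Finally, if $K_k\to K^\star$, the closed loop is eventually a uniform contraction in the norm defined by $P$. ∎

**Lemma A.3.** On $\{G_t=o(t)\}$, suppose that for large $k$ the point $\theta_k$ minimizes $V_k+\alpha_kJ$ over $\mathcal S$, for some weights with $\alpha_k/\log t_k\to\infty$. Then, uniformly for $\Delta$ in compact subsets of $\mathcal D$,

$$\frac{\|\theta_k-\hat\theta_k\|^2_{Z_k}}{\alpha_k}+J(\theta_k)\le\Big(\frac{\|\Delta\|_{\Lambda_k}}{\sqrt{\alpha_k}}+o(1)\Big)^2+J^\star-h(\Delta)+o(1). \tag{7}$$

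If also $\theta_k\to\theta^\star$, then for each closed set $\mathcal V$ of unit vectors,

$$\liminf_k\ \min_{v\in\mathcal V}\ v^\top\Lambda_kv/\alpha_k\ \ge\ \min_{v\in\mathcal V}\kappa(v). \tag{8}$$

*Proof.* Compare $\theta_k$ with $\theta^\star+\Delta[-\bar K_k,I]$. This model tends to $\theta(\Delta)$, so it is eventually in $\mathcal S$. Now (1) and $q_k^2=o(\alpha_k)$ give (7). For (8), take a subsequence along which the minimizing vectors $v_k$ converge, and apply (7) to $\Delta=dv_k^\top$. ∎

**Lemma A.4.** For any episodic rule, $\|N_k\|\le Ck(1+\operatorname{tr}W_k)^{2/3}$ for $k\ge1$. On $\{K_k\to K^\star\}$, we have $W_k/\tau_k\to\Sigma$ along the episodes with $\tau_k\ge t_k^{1/3}$.

*Proof.* Let $S$ be a martingale started from zero at $t_k$. Doob's inequality, applied on each range $2^i\le1+\langle S\rangle<2^{i+1}$, shows that $|S|$ ever exceeds $k(1+\langle S\rangle)^{2/3}$ with probability $O(k^{-2})$. Borel–Cantelli gives the first claim. It also gives $\|\sum(w_{t+1}w_{t+1}^\top-I)\|\le Ck\tau_k^{2/3}$.

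With $L_k=\theta^\star H_k$, the dynamics give

$$W_k+x_{t_{k+1}}x_{t_{k+1}}^\top-x_{t_k}x_{t_k}^\top=L_kW_kL_k^\top+L_kN_k^\top+N_kL_k^\top+\sum w_{t+1}w_{t+1}^\top. \tag{9}$$

In the stated episodes, $k$ and $|x_t|^2$ are $O(\log\tau_k)$. Hence $(W_k-L_kW_kL_k^\top)/\tau_k\to I$. Since $L_k\to L$, the claim follows. ∎

### A.1 Proof of Proposition 2.1

The $\gamma_j$ form an autocovariance sequence. So $\phi(z)=\sum_{j\ge0}\gamma_jz^j$ has real part at least $\gamma_0/2>0$ on the closed unit disc, and $\phi(L^\top)$ is invertible. Therefore $\chi=B^{\star\top}\phi(L^\top)Pe\ne0$ when $B^\star$ has rank $n$.

In general, the first coordinate $\chi_1$ is a cubic form in $e$ whose coefficients are analytic in $\theta^\star$. Take $A^\star=\epsilon Q^{-1}\operatorname{diag}(1,\dots,n)$ and $B^\star=\epsilon[Q^{-1}\mathbf 1,0]$. As $\epsilon\to0$, we have $M/\epsilon^2\to\operatorname{diag}(1,4,\dots,n^2)$, and $|\chi_1|/\epsilon^3\to i^2$ at the $i$-th unit eigenvector. So for small $\epsilon$, $\chi_1$ vanishes at no eigenvector of $M$.

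By projective elimination, the pairs (matrix, cubic form) in which the form vanishes at some complex eigenvector form an algebraic set. Choose a polynomial that vanishes on this set but not at our example. It defines a nonzero analytic function on the stabilizable pairs. That set is connected, being star-shaped about $0$. So the zeros of the function form a null set, as do the pairs with singular $A^\star$. ∎

## Appendix B. Inconsistency

Consider any episodic rule, on the event

$$\Omega=\{\theta_k\to\theta^\star,\ \ \liminf_t\lambda_{\min}(Z_t)/\sqrt t>0\}.$$

Here one step multiplies $\det Z_t$ by $1+O(\log t/\sqrt t)$. Hence $\det Z_{k+1}/\det Z_k\to\rho$, $\Lambda_{k+1}\preceq C\Lambda_k$, and eventually $\tau_k\ge t_k^{1/3}$. By Lemma A.4, $W_k/\tau_k\to\Sigma$.

Define the $\mathcal F_{t_k}$-measurable length $\bar\tau_k$ by

$$\det(Z_k+\bar\tau_kH_k\Sigma H_k^\top)=\rho\det Z_k .$$

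The polynomial $s\mapsto\det(Z_k+s\bar\tau_kH_k\Sigma H_k^\top)/\det Z_k-1$ has no constant term, and its coefficients are nonnegative with sum $\rho-1$. It follows that $\tau_k/\bar\tau_k\to1$ and $\bar\tau_k\|Z_k^{-1/2}H_k\|^2\le\rho-1$. Put

$$\xi_k=N_k/\sqrt{\bar\tau_k},\qquad U_k=\sum_{1\le j<k}\tau_jq_j^2/\sqrt{t_j}.$$

We then have

$$\tau_k\|Y_k\|^2\le C\|\Lambda_k\|,\quad \tau_k\|\tilde\theta_kH_k\|^2\le Cq_k^2,\quad \|\tilde B_k\|^2\le Cq_k^2/\sqrt{t_k},\quad q_{k+1}\le q_k+C\|\xi_k\|, \tag{10}$$

and, for $1\le j\le k$,

$$\rho^{k-j}\le\det Z_k/\det Z_j\le C(t_k/t_j)^n(G_k/\sqrt{t_j})^m. \tag{11}$$

**Lemma B.1.** Almost surely on $\Omega$, for all $\epsilon>0$ and $\ell\in\mathbb N$:

(a) Infinitely many $k$ satisfy $\|\xi_j\|\le\epsilon(k-j)$ for all $j<k$.

(b) Fix a random index set $\mathcal K$ and matrices $\xi_k^\circ$ such that $\{k\in\mathcal K\}$ and $\xi_k^\circ$ are $\mathcal F_{t_k}$-measurable. If $\mathcal K$ is infinite and $\xi_k^\circ$ is bounded on it, then infinitely many $k\in\mathcal K$ satisfy

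$$\|\xi_k-\xi_k^\circ\|\le\epsilon,\qquad \|\xi_j\|\le\epsilon\quad(k<j\le k+\ell).$$

*Proof.* Given $\mathcal F_{t_k}$, the episode is a stopped autoregression driven by fresh noise. On $\Omega$ its matrix tends to $L$, while $\bar\tau_k\to\infty$ and $|x_{t_k}|^2=o(\bar\tau_k)$. So, in conditional probability, the sum of $x_tx_t^\top/\bar\tau_k$ over the first $s\bar\tau_k$ steps of the unstopped process tends to $s\Sigma$, its largest term tends to zero, and $\tau_k/\bar\tau_k\to1$.

A martingale array with these limiting conditional covariances and the Lindeberg property converges to Brownian motion [16]. Hence the conditional law of $\xi_k$ converges to that of a matrix with independent $N(0,\Sigma)$ rows. For each bounded set of centers there is therefore a deterministic $p>0$ such that, eventually, every ball of radius $\epsilon$ with such a center has conditional probability at least $p$. It suffices to treat rational $\epsilon$ and integer bounds on the centers.

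(a) Replace $\xi_j$ by $0$ if $\operatorname{tr}W_j>2\bar\tau_j\operatorname{tr}\Sigma$, or if $\mathbb P(\|\xi_j\|\le\epsilon\mid\mathcal F_{t_j})<p$. On $\Omega$ this changes finitely many terms, which does not affect the claim. By optional stopping, the new variables have conditional second moment at most $2n\operatorname{tr}\Sigma$.

Choose $i_0$ with $\sum_{i>i_0}2n\operatorname{tr}\Sigma/(\epsilon i)^2\le1/2$. Let $\mathcal A_k$ be the event that the inequalities in (a) hold at $k$, and fix $l$. The indices $j<l$ comply once $k$ is large. Use Chebyshev's inequality for $l\le j<k-i_0$, and the bound $p$ for the last $i_0$ indices. This gives $\liminf_k\mathbb P(\mathcal A_k\mid\mathcal F_{t_l})\ge p^{i_0}/2$. So $\mathbb P(\mathcal A_k\text{ i.o.}\mid\mathcal F_{t_l})\ge p^{i_0}/2$ for every $l$, and Lévy's zero–one law finishes the proof.

(b) Call a step successful if $\xi_j$ lands in the required ball, or if that ball has conditional probability below $p$. From each $k\in\mathcal K$, a run of $\ell+1$ successes has conditional probability at least $p^{\ell+1}$. Apply the conditional Borel–Cantelli lemma in each residue class modulo $\ell+1$. On $\Omega$, the second kind of success eventually ceases. ∎

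The next lemma is a small-gain argument for the loop from the gain to the estimate and back. Put

$$\Gamma=\Sigma L^\top P^2L,\qquad E_k=K^\star-\tilde B_k^\top PL-\bar K_k .$$

The matrix $\Gamma$ is diagonalizable with the same eigenvalues as $M$, and $\|Y\Gamma\|_\Sigma\le\mu\|Y\|_\Sigma$ for all $Y$. By (4),

$$E_{k+1}=E_k-Y_kW_kX_{k+1}^{-1}-\Lambda_{k+1}^{-1}Y_k'\Xi_k^\top PL. \tag{12}$$

**Lemma B.2.** On $\Omega$, suppose that for large $k$ the point $\theta_k$ minimizes $V_k+\alpha_kJ$ over $\mathcal S$, where $\alpha_k/\log t_k\to\infty$ and $\alpha_k=O(\sqrt{t_k\log t_k})$. Put $\Phi_k=\alpha_k\Lambda_k^{-1}Y_k$. Then

$$Y_k-\Phi_k\Gamma=E_k+o(\|\tilde B_k\|+\|\Phi_k\|)+O\big(\sqrt{\log t_k/t_k}\big). \tag{13}$$

Moreover, for large $k$,

$$G_k\le CU_k+a\sqrt{t_k}. \tag{14}$$

This holds with some finite $a$ if $\alpha_k=\alpha_0\sqrt{t_k}$, and with $a=0$ if $\rho<(\kappa/\mu)^{2n}$.

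*Proof.* Eventually $\theta_k$ is interior to $\mathcal S$, so the first-order condition is

$$\theta_k-\hat\theta_k=-\alpha_kF_kH_k^\top Z_k^{-1},\qquad F_k=P(\theta_k)L(\theta_k)\Sigma(\theta_k)\to PL\Sigma. \tag{15}$$

Let $\Delta_k=\tilde B_k-F_k\Phi_k^\top$. By (1), (3) and $\bar K_k\to K^\star$,

$$\theta_k=\theta(\Delta_k)+o(\|\Delta_k\|)+O\big(\sqrt{\log t_k/t_k}\big).$$

Now (5) gives $K_k-K^\star=-\tilde B_k^\top PL+\Phi_k\Gamma$, up to the errors in (13). This is (13).

By (2), $G_k\sim\sum_{j<k}\tau_j\|K_j-K^\star\|_\Sigma^2$, and $G_k\ge c\sqrt{t_k}$. Let $I_k=\sum_{j<k}\tau_j\|\Phi_j\|_\Sigma^2$, omitting finitely many initial terms. For any fixed $\mu'>\mu$, Minkowski's inequality and (10) give

$$\sqrt{G_k}\le C\sqrt{U_k}+\mu'\sqrt{I_k}+C\log t_k. \tag{16}$$

By (4) and Lemma A.2,

$$\tau_j\|\Phi_j\|_\Sigma^2\le(\rho^{1/n}+o(1))\operatorname{tr}\big[\alpha_j^2\Lambda_j^{-2}(\Lambda_{j+1}-\Lambda_j)\big].$$

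By (8), $\Lambda_j\succeq(\kappa-o(1))\alpha_jI$. Hence $I_k\le(\rho^{1/n}\kappa^{-2}+o(1))G_k$. If $\rho<(\kappa/\mu)^{2n}$, the last two terms of (16) can be absorbed on the left, so $a=0$.

If $\alpha_j=\alpha_0\sqrt{t_j}$, then $\alpha_j^2/x^2\le C\alpha_k/(x+\alpha_k)$ for $x\ge c\alpha_j$ and $j<k$. Thus $\alpha_j^2\Lambda_j^{-2}\preceq C\alpha_k(\Lambda_{j+1}+\alpha_kI)^{-1}$. Concavity of $\log\det$ gives

$$I_k\le C\alpha_k\log\det(I+\Lambda_k/\alpha_k)\le C\sqrt{\alpha_kG_k}.$$

With (16), this proves (14). ∎

**Lemma B.3.** On $\Omega$, suppose that (14) holds for some $a\ge0$. Then $a>0$. Moreover, for some integer $C_0$, infinitely many $k$ satisfy

$$G_k+U_k\le C_0\sqrt{t_k},\qquad q_k\le C_0,\qquad\bar\tau_k\ge t_k/C_0. \tag{17}$$

*Proof.* Take a large $k$ from Lemma B.1(a). The constants below do not depend on $k$ or $\epsilon$. Put $r_j=t_j/t_k$ and

$$g=\max_{1\le j\le k}r_j^{1/4}G_j/\sqrt{t_j}\ \ge c .$$

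Let $1\le i\le j\le k$, and let $D=[D_1,0]+D_2[-\bar K_j,I]$ be a row vector. By (1) and (2),

$$\|D\|^2_{Z_j}\ge c\big(t_j|D_1|^2+\sqrt{t_j}\,|D_2|^2\big),\qquad \|D\|_{Z_i}^2\le C\big(t_i|D_1|^2+(G_i+G_jt_i/t_j)|D_2|^2\big).$$

Hence $\|Z_i^{1/2}Z_j^{-1/2}\|^2\le Cg\,r_i^{1/4}r_j^{-1/2}$. This norm is also at most $1$, so

$$\|Z_i^{1/2}Z_j^{-1/2}\|\le Cg^{1/4}r_i^{1/16}r_j^{-1/8}.$$

By (11), $(k-i)^3\le C(g/r_i)^{1/16}$. Thus $\|\xi_i\|\le C\epsilon(k-i)^{-2}(g/r_i)^{1/16}$ for $i<k$. Summing the increments $N_iH_i^\top$ of $\tilde\theta_jZ_j$ gives

$$q_j\le Ct_j^{-1/4}+C\sum_{1\le i<j}\|\xi_i\|\,\|Z_i^{1/2}Z_j^{-1/2}\|\le Ct_j^{-1/4}+C\epsilon g^{5/16}r_j^{-1/8}.$$

Therefore $U_j\le C\log(2t_j)+C\epsilon^2g^{5/8}r_j^{-1/4}\sqrt{t_j}$. Inserting this in (14),

$$g\le C\epsilon^2g^{5/8}+a+Ct_k^{-1/4}.$$

If $a=0$, small $\epsilon$ and large $k$ contradict $g\ge c$.

Taking $\epsilon=1$ shows that $g\le C$. By (11), boundedly many episodes meet $[t_k/2,t_k)$. One of them has length at least $ct_k$, and the bounds above give (17) for it. ∎

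**Proposition B.4.** Let the plant be nondegenerate and $\alpha_k=\alpha_0\sqrt{t_k}$. For any episodic rule, the following event has probability zero: $\theta_k\to\theta^\star$, and $\theta_k$ minimizes $V_k+\alpha_kJ$ over $\mathcal S$ for all large $k$.

*Proof.* Work on this event. By (8) and Lemma A.2 it lies in $\Omega$, so Lemmas B.1–B.3 apply. Let

$$\mathcal V=\{v:|v|=1,\ |\chi^\top v|\ge|\chi|/\sqrt m\},\qquad\kappa'=\min_{v\in\mathcal V}\kappa(v)>\mu .$$

Every orthonormal basis meets $\mathcal V$. We show that the noise occasionally cuts off excitation in a direction from $\mathcal V$.

*Step 1: choosing the noise.* Let $\mathcal K$ be the set of indices satisfying (17). There are only countably many choices of $C_0$, so Lemma B.1(b) may be applied to it. For $k\in\mathcal K$ put $t=t_k$, $\omega=t/(t+\bar\tau_k)$, and

$$\Lambda'=\Lambda_k+\omega\bar\tau_kY_k\Sigma Y_k^\top,\qquad \Theta=I+\omega\bar\tau_k\Sigma Y_k^\top\Lambda_k^{-1}Y_k .$$

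By (10) and (17), $\|Y_k\|\le Ct^{-1/4}$, $\|\Theta\|\le C$ and $\omega\ge c$. By (4),

$$\Lambda_{k+1}=\Lambda'+o(\sqrt t),\qquad Y_k'=\omega Y_k+o(t^{-1/4}).$$

Choose measurably an eigenvector $v\in\mathcal V$ of $\Lambda'$. Its eigenvalue satisfies $\lambda\asymp\sqrt t$. Since $\Lambda'\Lambda_k^{-1}Y_k=Y_k\Theta$, we have $v^\top\Lambda_k^{-1}Y_k=\lambda^{-1}v^\top Y_k\Theta$. As $PL$ is invertible, we may define $\xi_k^\circ$ by

$$\omega\lambda I=\alpha_k\Theta\Gamma+\omega\big(\sqrt{\bar\tau_k}\,\xi_k^\circ-\bar\tau_k\tilde\theta_kH_k\Sigma\big)^\top PL .$$

This matrix is $\mathcal F_{t_k}$-measurable and bounded on $\mathcal K$. Fix $\ell$ and $\epsilon\le1$, and let $k\to\infty$ through the indices supplied by Lemma B.1(b).

Substituting (13) into (12) gives

$$v^\top E_{k+1}=\lambda^{-1}v^\top Y_k\big[\omega\lambda I-\alpha_k\Theta\Gamma-\omega\Xi_k^\top PL\big]+o(t^{-1/4}).$$

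The bracket has norm at most $(C\epsilon+o(1))\sqrt t$. So, with

$$d_j=t^{-1/2}|\Lambda_jv-\lambda v|+t^{1/4}|v^\top E_j|,$$

we have $d_{k+1}\le C\epsilon+o(1)$.

*Step 2: the direction stays unexcited.* For $k<j\le k+\ell$, (10) gives $q_j\le C(1+\ell)$. With constants $C_\ell$ that may depend on $\ell$, we also have

$$t_{j+1}\le C_\ell t,\qquad\sqrt{\tau_j}\,\|Y_j\|\le C_\ell t^{1/4},\qquad\|\Xi_j\|\le C_\ell\sqrt{\tau_j}.$$

Moreover,

$$|\Lambda_j^{-1}v-\lambda^{-1}v|\le C|\Lambda_jv-\lambda v|/t. \tag{18}$$

By (8), $\lambda\ge(\kappa'-d_j/\alpha_0-o(1))\alpha_j$. So while $d_j\le\alpha_0(\kappa'-\mu)/2$, the matrix $I-(\alpha_j/\lambda)\Gamma$ has a bounded inverse. Multiplying (13) by $\sqrt{\tau_j}\,v^\top$ and using (18), we obtain

$$\sqrt{\tau_j}\,|v^\top Y_j|\le(C_\ell d_j+o(1))\,t^{1/4}.$$

By (4), it follows that $|(\Lambda_{j+1}-\Lambda_j)v|\le(C_\ell d_j+o(1))\sqrt t$. Then (12), with (18) at index $j+1$, gives $|v^\top(E_{j+1}-E_j)|\le(C_\ell d_j+o(1))t^{-1/4}$.

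Thus $d_{j+1}\le C_\ell d_j+o(1)$. Taking $\epsilon$ small in terms of $\ell$, induction gives $d_{k+\ell}\le1$ for large $k$.

*Step 3: the contradiction.* The constants in this step do not depend on $\ell$. By (8),

$$(\mu-o(1))\alpha_0\sqrt{t_{k+\ell}}\le v^\top\Lambda_{k+\ell}v\le\lambda+\sqrt t\le C\sqrt t .$$

So $t_{k+\ell}\le Ct$, and hence $U_{k+\ell}\le C(1+\ell)^2\sqrt t$. By (14), $G_{k+\ell}$ obeys a bound of the same form. Now (11) gives $\rho^\ell\le C(1+\ell)^{2m}$, which is false for large $\ell$. ∎

### B.1 Proof of Theorem 3.1

Proposition B.4 gives $\theta_k\not\to\theta^\star$. Suppose that $K_k\to K^\star$. Comparison with $\theta^\star$ gives

$$\|\theta_k-\theta^\star\|_{Z_k}^2\le C(\beta_k+\sqrt{t_k}). \tag{19}$$

By Lemma A.2, each limit point of $(\theta_k)$ is some $\theta(\Delta)$. Its optimal gain is $K^\star$, so its closed loop is $L$ and its Riccati solution is $P$. The equation $RK^\star+(B^\star+\Delta)^\top PL=0$ then forces $\Delta=0$. Hence $\theta_k\to\theta^\star$, a contradiction. ∎

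## Appendix C. Consistency under the Constraint

All three rules satisfy (19). For $k\ge1$ they also satisfy

$$J(\theta_k)\le J(\theta)+\beta_k/\alpha_k\qquad\text{for all }\theta\in\mathcal S\cap\mathcal C_k. \tag{20}$$

The next lemma adapts the stability and optimality arguments of [3, 4].

**Lemma C.1.** Under Assumption 3, each of the three rules has $|x_t|=O(t^{1/4+\epsilon})$ for all $\epsilon>0$, and $G_t=o(t)$. For each $\eta>0$ and all large $T$, some $k$ satisfies $cT\le t_k\le T$ and $J(\theta_k)>J^\star-\eta$. Here $c$ does not depend on $\eta$.

*Proof.* In episode $k$, write $x_{t+1}=L(\theta_k)x_t+y_t+w_{t+1}$, where $y_t=(\theta^\star-\theta_k)z_t$. There $Z_t\preceq\rho Z_k$. Let $\bar x=T+\max_{t\le T}|x_t|$. Since

$$\prod_{t\le T}(1+z_t^\top Z_t^{-1}z_t)=\det Z_{T+1}/\det Z_0\le\bar x^{\,C},$$

at most $C/\epsilon$ steps have $z_t^\top Z_t^{-1}z_t>\bar x^{\epsilon}$. At these steps, $|x_{t+1}|\le C|x_t|+|w_{t+1}|$. At the others, (19) gives $|y_t|\le C_\epsilon T^{1/4}\bar x^{\epsilon}$.

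As $L(\theta_k)$ is a uniform contraction, $\max_{t\le T}|x_t|\le C_\epsilon T^{1/4}\bar x^\epsilon$. Hence $\bar x=O(T)$, which gives the state bound. Also $\beta_T=O(\log T)$, and there are $O(\log T)$ episodes up to time $T$.

By (19), the steps of an episode other than its last contribute $O(\sqrt T)$ to $\sum_{t<T}|y_t|^2$. The last step contributes $O(T^{1/2+2\epsilon})$. So $\sum_{t<T}|y_t|^2=o(T)$ and $\sum_{t<T}|x_t|^2=O(T)$.

The stage cost equals each of

$$x_t^\top\big[P(\theta_k)-L(\theta_k)^\top P(\theta_k)L(\theta_k)\big]x_t\quad\text{and}\quad x_t^\top Px_t-(\theta^\star z_t)^\top P\theta^\star z_t+|u_t-K^\star x_t|^2 .$$

Sum both expressions and telescope. The martingale terms, the terms containing $y_t$, and the $O(\log T)$ boundary terms total $o(T)$. This leaves

$$\sum_{t<T}J(\theta_{k(t)})=TJ^\star+G_T+o(T),$$

where $k(t)$ is the episode containing $t$. By (20), $J(\theta_k)\le J^\star+o(1)$. So $G_T=o(T)$, and the episodes with $J(\theta_k)\le J^\star-\eta$ occupy $o(T)$ steps. Some other episode meets $[T/2,T]$, and by Lemma A.2 it starts after $cT$. ∎

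**Lemma C.2.** Under Assumption 3, RBMLE has $\lambda_{\min}(Z_t)\ge c\sqrt t$. ARBMLE and OFULQ have $\lambda_{\min}(Z_t)/\log t\to\infty$.

*Proof.* For RBMLE, use (6) to fix a small $s>0$ such that $sev^\top\in\mathcal D$ and $h(sev^\top)\ge\mu s^2/2$ for all unit $v$. If $\lambda_{\min}(\Lambda_k)\le\mu\alpha_k/4$, then (7) gives $J(\theta_k)\le J^\star-\mu s^2/4+o(1)$. Lemma C.1 and monotonicity of $\Lambda_t$ prove the claim.

For the other two rules fix $C_1$, and suppose that $\lambda_{\min}(Z_k)\le C_1\beta_k$. Let $\zeta$ be a corresponding unit eigenvector, and put $s^2=\beta_k/\lambda_{\min}(Z_k)\ge1/C_1$. Then $\hat\theta_k\pm se\zeta^\top\in\mathcal C_k$ and $\|\tilde\theta_k\|\le s$. For one of the signs, $D=\tilde\theta_k\pm se\zeta^\top$ satisfies $|e^\top D|\ge s$ and $\|D\|\le2s$.

For small fixed $r>0$, the point $\theta'=\theta^\star+rD/s$ lies in $\mathcal S$, and it lies in $\mathcal C_k$ by convexity. Lemma A.2 gives $\theta'=\theta(\Delta)+o(1)$, with $\|\Delta\|\le2r$ and $|e^\top\Delta|\ge cr$. By (6), $h(\Delta)\ge cr^2$ if $r$ is small enough. So (20) gives $J(\theta_k)\le J^\star-cr^2+o(1)$.

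Lemma C.1 now shows that $\lambda_{\min}(Z_T)\ge cC_1\log T$ for large $T$, with $c$ independent of $C_1$. Since $C_1$ is arbitrary, the claim follows. ∎

### C.1 Proof of Theorem 3.2

Part (a) follows from Lemma C.2 and $\beta_t\asymp\log t$. Part (b) follows from (a) and Lemma A.2. For RBMLE, (c) follows from (a) and Theorem 3.1. For ARBMLE, if a minimizer over $\mathcal S$ lies in $\mathcal C_k$, then $\theta_k$ is itself such a minimizer. By (b) and Proposition B.4, this fails infinitely often. ∎

## Appendix D. Proof of Theorem 3.3

Part (a) follows from (19) and Lemmas A.2 and C.1.

Let $m=1$, and let the plant be nondegenerate. By Proposition 2.1 this covers the plants in (c). By Theorem 3.1, some subsequence of $(\theta_k)$ converges to a point $\theta(\Delta)$ with $\Delta\ne0$. By (1) and (19), $\Lambda_k/\alpha_k$ is bounded along it, so we may assume that $\Lambda_k/\alpha_k\to s\ge0$. Passing to the limit in (7), with (1) applied to its left side, gives

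$$h(\Delta)-s|\Delta|^2\ge h(\Delta')-s|\Delta'|^2\qquad\text{for all }\Delta'\in\mathcal D. \tag{21}$$

**Part (b).** The constants here depend only on $\theta^\star,Q,R,\mathcal S$. Taking $\Delta'=0$ and using (6), we get $s\le\mu+C|\Delta|$. Since $\kappa>\mu$, we may fix $\Delta'$ with $\eta=h(\Delta')-\mu|\Delta'|^2>0$. Then (21) gives $C|\Delta|^2\ge\eta-C|\Delta|$. This bounds $|\Delta|$ from below.

**Part (c).** Rescale the input and the cost so that $B^\star=R=1$. This only changes the value of $s$ in (21). The Riccati equations give

$$K^\star=-PL,\qquad A^\star=(1+P)L,\qquad P(1-A^\star L)=Q.$$

In particular, $0<A^\star L<1$.

Let $b=1+\Delta$, $h=h(\Delta)$, $P'=P-h$, $\psi=1+b^2P'$ and $K'=K(\theta(\Delta))$. The Riccati equation of $\theta(\Delta)$ reads

$$P'=\min_y\{Q+(K^\star+y)^2+P'(L+by)^2\}.$$

Carrying out the minimization gives

$$K'=-L\Big[P\Big(1-\frac1\psi\Big)+\frac{bP'}\psi\Big],\qquad h\psi=h_0\frac{(h-\Delta P')^2}{P^2}, \tag{22}$$

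where

$$h_0=h(-1)=\frac{P^2L^2}{1-L^2}=P-\frac{Q}{1-L^2}<P .$$

Taking $\Delta'=0$ and $\Delta'=-1$ in (21) gives $h-s\Delta^2\ge\max(0,h_0-s)$. There are two cases.

*Case $|\Delta|\ge1$.* Then $h\ge h_0$, and

$$K'^2\le P'-Q\le\frac{QL^2}{1-L^2}\le PL^2<A^\star L<1 .$$

So $|A^\star+K'|>1$.

*Case $|\Delta|<1$.* Then $h-s\Delta^2\ge\Delta^2(h_0-s)$, so $h\ge h_0\Delta^2>0$. By (22),

$$\sqrt\psi\le\frac{\sqrt{hh_0}+P'}{P}\le\sqrt{\frac hP}+1-\frac hP\le\frac54 .$$

Also $|b|P'\le\sqrt{(\psi-1)P}$, and $\sqrt{\psi-1}/\psi$ increases on $[1,2]$. Therefore

$$|K'|\le|A^\star|\,\frac{9P+12\sqrt P}{25(1+P)}\le\frac{12}{25}|A^\star|,$$

where the last step is $(\sqrt P-2)^2\ge0$. So $|A^\star+K'|\ge26/25$.

In either case, $|L_k|\ge1+c$ for large $k$ in the subsequence. By the rule that ends an episode, $W_kH_k^\top Z_k^{-1}H_k>\rho-1$. Lemma C.2 then gives $W_k\ge c\sqrt{t_k}$. By (9), Lemma A.4 and $k=O(\log t_k)$,

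$$x_{t_{k+1}}^2\ge(L_k^2-1)W_k-Ck(1+W_k)^{2/3}\ge c\sqrt{t_k}\ge c'\sqrt{t_{k+1}} .\qquad∎$$

## Appendix E. Proof of Theorem 3.4

By Theorem 3.2, $\theta_k\to\theta^\star$. Since $\nabla J(\theta^\star)\ne0$, the point $\theta_k$ eventually lies on the boundary of $\mathcal C_k$.

Suppose that for all large $k$ it minimizes $V_k+\alpha_kJ$ over $\mathcal S$, where the weights $\alpha_k\ge0$ are now arbitrary. The first-order condition (15) gives

$$\beta_k=\alpha_k^2\operatorname{tr}(F_kH_k^\top Z_k^{-1}H_kF_k^\top),\qquad F_k\to PL\Sigma\ne0. \tag{23}$$

We have $X_k^{-1}\preceq H_k^\top Z_k^{-1}H_k\preceq CI/\lambda_{\min}(Z_k)$. With Lemma C.2, this shows that $\alpha_k=O(\sqrt{t_k\log t_k})$ and $\alpha_k/\log t_k\to\infty$.

Lemma C.2 and $|z_t|^2=O(\log t)$ also give $\det Z_{k+1}\le C\det Z_k$. Hence $\operatorname{tr}(W_kH_k^\top Z_k^{-1}H_k)\le C$. For large $T$, some episode meeting $[T/2,T]$ has $\tau_k\ge cT/\log T$. For this episode Lemma A.4 gives $H_k^\top Z_k^{-1}H_k\preceq CI/\tau_k$, so $\alpha_k\ge c\sqrt T$ by (23). By (8), $\lambda_{\min}(Z_T)\ge c\sqrt T$.

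We are therefore on $\Omega$, and Lemma B.2 gives (14) with $a=0$. This contradicts Lemma B.3.

It remains to check the two sufficient conditions. If $m=1$ and the plant is nondegenerate, then $\kappa>\mu$ by Lemma A.1. In the scalar case, with the scaling of Appendix D, (22) gives $h(\Delta)/\Delta^2\to h_0/(1+P)$ as $\Delta\to0$, while $h(-1)=h_0$. The ratio $\kappa/\mu$ does not depend on the scaling, so

$$\kappa/\mu\ge1+P=A^\star/L>(A^\star)^2 .$$

Thus $(\kappa/\mu)^2>2$ whenever $|A^\star|\ge2^{1/4}$. ∎
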